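# SHARP RATES OF GEOMETRIC ERGODICITY IN π-CONTRACTING NORMS

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject classification: 60J05 (60J22, 46E30)

Keywords and phrases: Geometric ergodicity, spectral gap, Gibbs sampler, hybrid sampler, Boyd indices.

**Abstract**

Suppose that the spectrum of a reversible Markov chain on mean-zero functions lies in $[a,b]$, where $-b\le a<b<1$. We determine its slowest possible rate of convergence in $L^p$, for every $1<p<\infty$. For $p\ne2$ this rate is strictly better than the one given by Riesz–Thorin interpolation, and a biased random walk attains it. The same walk is slowest in every complete $\pi$-contracting norm on the densities over a non-atomic space, and its rate depends on the norm only through an index $\theta\in[0,1]$. We then prove that the deterministic-scan Gibbs sampler always inherits geometric ergodicity in such a norm from the random scan if and only if $\theta<1$. The same criterion governs deterministic-scan hybrids of reversible updates whose powers converge in that norm to the Gibbs updates.

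## 1 Introduction

Roberts and Rosenthal (1997) showed that a reversible chain has the same geometric rate in $L^2$ as in total variation, over initial distributions with square-integrable densities. Outside $L^2$ their results are qualitative. They show that a drift function $V$ can be chosen with $\pi(V^j)<\infty$, but not what this costs in the rate. Their results on Gibbs and hybrid samplers hold in any *$\pi$-contracting* norm, that is, a norm which no $\pi$-preserving kernel can increase, but the conclusions concern only the random scan. This paper determines how far these statements can be improved.

We begin with $L^p$. If the $L^2$ rate is $b$, the Riesz–Thorin theorem gives the $L^p$ rate $b^{1-|1-2/p|}$ (Rudolf, 2012, Proposition 3.17). This is the best general bound in discrete time that we know of. Related work treats diffusions (Cattiaux et al., 2010), one-step contraction (Heilman et al., 2014; Conde-Alonso et al., 2017), and qualitative equivalences (Gallegos-Herrada et al., 2023). We find the optimal rate for reversible chains (Theorem 2.1). It depends on both ends of the spectrum, and so improves further for positive operators such as random-scan Gibbs samplers. On countable spaces it also gives the exact worst-case cost of requiring $\pi(V^j)<\infty$, for $j>2$ (Corollary 2.1).

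Two earlier results are closest to this one, and both concern a symmetric interval $[-b,b]$. For $b=2\sqrt{d-1}/d$, our rate is the $\ell^p$ spectral radius of simple random walk on the $d$-regular tree. Lubetzky and Peres (2016, Proposition 6) obtained that rate on Ramanujan graphs, for $p\le2$ and point-mass starts, using non-backtracking walks. Also, the slope of our formula at $p=1$ corresponds to the sharp entropy bound of Gouëzel et al. (2015) for symmetric walks on groups. Like theirs, our proof refines an inequality of the kind used by Stroock (1984) and Varopoulos (1985). An oscillating test function brings in the lower end of the spectrum.

We next find the optimal rate in every complete $\pi$-contracting norm (Theorem 3.1), using the indices of Boyd (1969).

Finally we consider the choice of scan. Roberts and Rosenthal (1997, Proposition 3.2) pass from the deterministic to the random scan in any $\pi$-contracting norm, and remark that the converse fails in general. In $L^2$ the converse is now known to hold (Chlebicka et al., 2023), and Kwon et al. (2026) extend this to other component-wise chains. See He et al. (2016) for finite examples in which the scan affects the mixing time. We identify exactly which norms admit the converse, and which admit a deterministic-scan version of the theorem on hybrid samplers with reversible updates (Theorem 4.1).

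## 2 Rates of convergence in $L^p$

Let $P$ be a Markov kernel on $\mathcal X$, reversible with respect to the probability measure $\pi$. We identify a signed measure $\mu\ll\pi$ with its density $f$, so that $\mu P$ is identified with $Pf$. Write $\Pi f=\pi(f)$, and write $\|\cdot\|_p$ for the norm of $L^p(\pi)$ and for the corresponding operator norm. A function is *centred* if $\pi(f)=0$.

Fix $-b\le a<b<1$. Say that $P$ is *of type $[a,b]$* if it is reversible and its spectrum on the centred functions in $L^2(\pi)$ lies in $[a,b]$. Any reversible chain with $\|P-\Pi\|_2\le b$ is of type $[-b,b]$, and it is of type $[0,b]$ if it is also positive. Define $c\ge0$, $\ell>0$ and $\alpha>0$ by
$$c=\frac{a+b}2,\qquad \ell=\frac{b-a}2,\qquad c+\ell\cosh\alpha=1,$$
and set
$$\Lambda(\theta)=c+\ell\cosh(\theta\alpha),\qquad \theta_p=|1-2/p|,\qquad \rho_p=\Lambda(\theta_p).$$

The extremal chain is the following walk $R$ on $\mathbb Z$. From $x\neq0$ it steps towards $0$ with probability $\ell e^{\alpha}/2$, steps away from $0$ with probability $\ell e^{-\alpha}/2$, and holds with probability $c$. From $0$ it moves to each of $\pm1$ with probability $\ell e^{-\alpha}/4$, and otherwise holds. With $t=e^{2\alpha}$, it is reversible with respect to
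$$\pi(0)=1-t^{-1},\qquad \pi(\pm x)=\tfrac12(1-t^{-1})\,t^{-x},\quad x\ge1 .$$

**Theorem 2.1** *Let $-b\le a<b<1$ and $1<p<\infty$.*

*(i) Every chain of type $[a,b]$ satisfies*
$$\|P^n-\Pi\|_p\ \le\ C\rho_p^{\,n},\qquad n\ge0,$$
*where $C$ depends only on $p$ and on a positive lower bound for $b-a$.*

*(ii) The walk $R$ is of type $[a,b]$, and $\|R^n-\Pi\|_p^{1/n}\to\rho_p$. If $p\le2$, there are moreover a probability measure $\mu\in L^p(\pi)$ and $c_0>0$ with*
$$\|\mu R^n-\pi\|_{\rm var}\ \ge\ c_0\,n^{-4}\rho_p^{\,n},\qquad n\ge1 .$$

**Remark 2.1** *1. For $1<p\le 2$, it follows that $\rho_p$ is also the worst-case total variation rate from initial distributions in $L^p$.*

*2. Since $\log\Lambda$ is strictly convex, with $\Lambda(0)=b$ and $\Lambda(1)=1$, we have $\rho_p<b^{1-\theta_p}$ for $p\ne2$. For $p=4$ or $4/3$, interpolation gives $\sqrt b$, whereas*
$$\rho_p=\sqrt{\frac{b+b^2}2}\quad(a=-b),\qquad\qquad \rho_p=\frac{b+\sqrt b}2\quad(a=0).$$

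*3. Reversibility is needed. Let $\pi(x)=(1-b^2)b^{2x}$ on $\{0,1,\dots\}$. Let $P$ move from $x\ge1$ to $x-1$, and from $0$ to a draw from $\pi$. Then $\|Pf\|_p=b^{2/p}\|f\|_p$ for centred $f$, so the interpolation rate is attained for $p\ge2$.*

*4. As $b\to1$ we have $1-\rho_p\sim(1-\theta_p^2)(1-b)$. Let $(P_s)$ be a reversible semigroup with spectral gap $\gamma$. Applying (i) to $P_{s/n}$ and letting $n\to\infty$ gives*
$$\|P_s-\Pi\|_p\le C_p\,e^{-4(p-1)\gamma s/p^2}.$$
*For diffusions and $p>2$, Cattiaux et al. (2010, Theorem 1.5) obtained the exponent $\gamma/p$, or $2\gamma/p$ when $p$ is a power of $2$.*

The main step of the proof is the following inequality.

**Lemma 2.1** *If $P$ is of type $[a,b]$, $p>2$, and $0\le F\in L^p(\pi)$, then*
$$\langle PF,F^{p-1}\rangle\ \le\ \rho_p\|F\|_p^p+(1-b)\cosh\alpha\ \|F\|_{p/2}^p .$$

**Proof:**
By considering $F+\epsilon$, we may assume $F>0$. Put $\theta=\theta_p$ and $g=F^{p/2}$, so that $F=g^{1-\theta}$ and $F^{p-1}=g^{1+\theta}$. Let $(X,Y)$ have law $\pi(dx)P(x,dy)$. Set $u=\log(g(X)/g(Y))$, and write
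$$I[\chi(u)]=\mathbf E[g(X)g(Y)\chi(u)].$$
Since $(X,Y)$ is exchangeable,
$$I[\cosh u]=\|g\|_2^2,\qquad I[\cosh\theta u]=\langle PF,F^{p-1}\rangle .$$
Let $\omega$ be the smallest positive number with $\cos\omega\alpha=-1$. The spectral assumption, applied to $g$ and to the complex function $g^{1+i\omega}$, gives
$$I[1]=\langle Pg,g\rangle\le b\|g\|_2^2+(1-b)\pi(g)^2,$$
$$I[\cos\omega u]=\langle Pg^{1+i\omega},g^{1+i\omega}\rangle\ge a\|g\|_2^2 .$$

By Lemma 5.1 in the Appendix, there are $A,B,D>0$, with $A\le\cosh\alpha$, such that
$$\cosh\theta u\le A+B\cosh u-D\cos\omega u,\qquad u\in\mathbb R,$$
with equality at $0$ and $\alpha$. Hence
$$\langle PF,F^{p-1}\rangle\le(B+Ab-Da)\|g\|_2^2+A(1-b)\pi(g)^2 .$$
The two cases of equality say that $A-D=1-B$ and $A+D=\cosh\theta\alpha-B\cosh\alpha$. Therefore
$$B+Ab-Da=B+c(A-D)+\ell(A+D)=c+\ell\cosh\theta\alpha=\rho_p.\qquad\square$$

We also use the maximal inequality for reversible kernels,
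$$\Big\|\sup_{i\ge0}|P^if|\Big\|_q\le4\|f\|_q,\qquad q\ge2. \tag{1}$$
For even powers this holds with constant $q/(q-1)$, by the martingale representation of Rota (1962) and Doob's inequality. Applying that bound to $f$ and to $Pf$ gives (1).

**Proof of Theorem 2.1:**
*(i).* Suppose $b-a\ge\delta>0$, so that $\cosh\alpha\le2/\delta$ and $b\ge\delta/2$. The case $p=2$ is immediate, and by duality it suffices to treat $p>2$. As in Cattiaux et al. (2010), we argue by induction, assuming the result for $q=\max(2,p/2)$ with constant $C_q$.

Let $f$ be centred with $\|f\|_p=1$. Write $\rho=\rho_p$ and $f_i=\rho^{-i}P^if$. For $n\ge1$ set
$$\Sigma=\sum_{i=1}^{n-1}|f_i|^p+\tfrac12|f_n|^p,\qquad F=(|f_0|^p+\Sigma)^{1/p}.$$
Jensen's inequality for the $\ell^p$ norm gives
$$PF\ge\Big(\sum_{i=0}^{n-1}|Pf_i|^p\Big)^{1/p}=\rho\,\big(\Sigma+\tfrac12|f_n|^p\big)^{1/p}.$$
Now $\frac12|f_n|^p\le\Sigma\le F^p$, and $(1+y)^{1/p}\ge1+(2^{1/p}-1)y$ for $0\le y\le1$. Thus
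$$F^{p-1}PF\ \ge\ \rho\,\Big(\Sigma+\frac{2^{1/p}-1}2|f_n|^p\Big).$$
Integrate this and apply Lemma 2.1. The terms $\rho\,\pi(\Sigma)$ cancel, leaving
$$\frac{2^{1/p}-1}2\,\|f_n\|_p^p\ \le\ 1+\frac4{\delta^2}(1-b)\|F\|_q^p . \tag{2}$$

To bound $\|F\|_q$, divide time into blocks of length $m=\lceil1/(1-b)\rceil$. Then
$$F\le m^{1/p}\sum_{j\ge0}\rho^{-(j+1)m}\sup_i|P^iP^{jm}f| .$$
By (1) and the induction hypothesis,
$$\|F\|_q\le4C_q\,m^{1/p}\rho^{-m}\sum_{j\ge0}(\rho_q/\rho)^{jm}.$$
Here $(1-b)m\le2$ and $\rho^{-m}\le b^{-m}\le e^{4/\delta}$. The power series of $\cosh$ gives
$$\rho-\rho_q\ge\tfrac12\ell\alpha^2(\theta_p^2-\theta_q^2),\qquad 1-b\le\tfrac12\ell\alpha^2\cosh\alpha,$$
and so $(\rho_q/\rho)^m\le\exp(-\delta(\theta_p^2-\theta_q^2)/2)<1$. The right side of (2) is therefore bounded in terms of $p$ and $\delta$. Since centring a function at most doubles its norm, (i) follows.

*(ii).* The even and the odd functions are each invariant under $R$. On odd functions, in the natural orthonormal basis, $R$ is tridiagonal with diagonal entries $c$ and off-diagonal entries $\ell/2$. Its spectrum there lies in $[a,b]$. On even functions the matrix is the same, except that $\ell e^\alpha/2$ is added to the first diagonal entry. This positive rank-one perturbation creates no spectrum below $a$, and at most one simple eigenvalue above $b$. That eigenvalue is $1$, so $R$ is of type $[a,b]$.

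Identify an odd function with the sequence $(g(x))_{x\ge1}$, and put $g(0)=0$. Then $R=c+\frac\ell2(U+W)$, where
$$Ug(x)=t^{1/2}g(x-1),\qquad Wg(x)=t^{-1/2}g(x+1). \tag{3}$$
Both operators preserve non-negativity, and $WU$ is the identity.

Expand $R^n$ into words in $U$ and $W$. Among the words with $i+k$ letters $U$ and $i$ letters $W$, the ballot theorem shows that a fraction $(k+1)/(i+k+1)\ge1/(n+1)$ reduce to $U^k$. The corresponding statement holds for $W^k$. Let $w_{n,k}$ be the coefficient of $z^k$ in $(c+\frac\ell2(z+z^{-1}))^n$. Then for $g\ge0$ and $0\le k\le n$,
$$R^ng\ge\frac{w_{n,k}}{n+1}\max(U^kg,W^kg).$$
Also $\Lambda(\theta)^n=\sum_{|k|\le n}w_{n,k}t^{\theta k/2}$ and $w_{n,-k}=w_{n,k}$. Hence, for each $n$ and each $\theta\in[0,1]$, there is $k\ge0$ such that
$$R^ng\ \ge\ \frac{\Lambda(\theta)^n}{2(n+1)^2}\ t^{-\theta k/2}\max(U^kg,W^kg)\qquad\text{for all }g\ge0 . \tag{4}$$

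For real $j\ge2$ we have $\|U^kg\|_j=t^{\theta_jk/2}\|g\|_j$. Taking $g\equiv1$ gives
$$\|R^n\operatorname{sgn}\|_j\ \ge\ \frac{\rho_j^{\,n}}{2(n+1)^2}\,\|\operatorname{sgn}\|_j . \tag{5}$$
Together with (i) and duality, this shows that $\|R^n-\Pi\|_p^{1/n}\to\rho_p$.

Finally, let $p\le2$ and let $j$ be its conjugate exponent. Choose $h_n\ge0$, supported on the positive integers, with $\|h_n\|_p=1$ and
$$\langle h_n,R^n\operatorname{sgn}\rangle=2^{-1/j}\|R^n\operatorname{sgn}\|_j .$$
Let $\mu$ have density proportional to $\sum_{n\ge1} n^{-2}h_n$. Since $R^n\operatorname{sgn}\ge0$ on the positive integers, (5) bounds $\mu R^n(\operatorname{sgn})$ below by a multiple of $n^{-4}\rho_p^n$. As $\pi(\operatorname{sgn})=0$, the result follows. $\square$

We now apply this to drift functions. Write $\|\nu\|_V=\sup_{|f|\le V}|\nu(f)|$, and let $L^\infty_V$ be the space of functions with finite norm $\sup|f|/V$.

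**Corollary 2.1** *Let $P$ be of type $[a,b]$ on a countable space, with $\pi>0$ everywhere, and let $j>2$. For every $\rho\in(\rho_j,1)$ there are $C<\infty$ and $V\ge1$, with $\pi(V^j)<\infty$, such that*
$$\|P^n(x,\cdot)-\pi\|_V\le CV(x)\rho^n,\qquad x\in\mathcal X,\ n\ge0 .$$
*For $P=R$ and $\rho<\rho_j$, no such $V$ exists.*

**Proof:**
The last assertion follows from (5). For the first, take $\rho_j<\lambda'<\lambda<\rho$, and a finite set $S$ with $\rho_j+\pi(S^c)\cosh\alpha\le\lambda'$. By Lemma 2.1 and the Cauchy–Schwarz inequality, $\langle PF,F^{j-1}\rangle\le\lambda'\|F\|_j^j$ whenever $0\le F\in L^j$ vanishes on $S$.

Let $K=\mathbf 1_{S^c}P$ and $F_N=\sum_{n=0}^N\lambda^{-n}K^n\mathbf 1_{S^c}$. Multiplying the inequality $F_N\le1+PF_N/\lambda$ by $F_N^{j-1}$ and integrating gives $\|F_N\|_j\le(1-\lambda'/\lambda)^{-1}$. The increasing limit $F$ therefore lies in $L^j$, and $F=1+PF/\lambda$ off $S$. So $V=\mathbf 1_S+F/\lambda\ge1$ satisfies $PV\le\lambda V$ off $S$.

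On $L^\infty_V$, the operator $K$ has norm at most $\lambda$, and $P-\Pi-K$ is bounded and of finite rank. By the Fredholm alternative, any spectral value of $P-\Pi$ of modulus greater than $\lambda$ is an eigenvalue. But $L^\infty_V\subseteq L^2(\pi)$ and $\|P-\Pi\|_2\le b<\lambda$, so there are none. The spectral radius formula completes the proof. $\square$

## 3 Rates of convergence in $\pi$-contracting norms

Let $\pi$ be non-atomic on a standard Borel space. Let $\mathcal N$ be a norm on the centred elements of $L^1(\pi)$, with the value $\infty$ allowed. It is *$\pi$-contracting* if $\mathcal N(\mu P)\le\mathcal N(\mu)$ for every Markov kernel with $\pi P=\pi$. We call it *complete* if $\{\mathcal N<\infty\}$ is a non-zero Banach space. From now on $\mathcal N$ has both properties. Examples include the $L^p$ norms for $1\le p\le\infty$, and the Orlicz norms.

Write $\|\cdot\|_{\mathcal N}$ for the operator norm on this Banach space, and put $r_{\mathcal N}(P)=\lim\|P^n\|_{\mathcal N}^{1/n}$. The chain is *$\mathcal N$-geometrically ergodic* if $r_{\mathcal N}(P)<1$.

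We first collect some standard facts about such norms (cf. Calderón, 1966; Bennett and Sharpley, 1988). Let $\xi$ be a centred random variable, and let $\eta$ be a conditional expectation of $\xi$. Suppose that $f$ and $g$ have, under $\pi$, the laws of $\xi$ and $\eta$. Given $(\xi,\eta)$, draw $X$ from $\pi(\cdot\mid f=\xi)$ and, independently, $Y$ from $\pi(\cdot\mid g=\eta)$. The conditional law of $Y$ given $X$ is a $\pi$-preserving kernel which carries the density $f$ to $g$. Hence $\mathcal N(g)\le\mathcal N(f)$.

In particular, $\mathcal N(f)$ depends only on the law of $f$. So $\mathcal N$ defines a norm over *every* probability space, just as $L^p$ does, and we use it in this way. Conditional expectations, and kernels preserving the underlying measure, do not increase it.

For integrable $\xi$ put $\mathcal S(\xi)=\mathcal N(\varepsilon\xi)$, where $\varepsilon$ is an independent fair sign. This norm depends only on the law of $|\xi|$, and agrees with $\mathcal N$ on symmetric variables. It is monotone in $|\xi|$: if $|\eta|\le|\xi|$, then $\eta$ is a conditional expectation of $\xi$ times a suitably biased random sign. Moreover,
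$$\mathcal S(1)\|\xi\|_1\le\mathcal S(\xi)\le\mathcal S(1)\|\xi\|_\infty,\qquad\quad \tfrac12\mathcal S(\xi)\le\mathcal N(\xi)\le2\mathcal S(\xi)\quad(\xi\text{ centred}). \tag{6}$$
The first pair follows from conditioning $\varepsilon|\xi|$ on $\varepsilon$, and from monotonicity. For the second pair, let $\xi'$ be an independent copy of $\xi$. Both $\mathcal N(\xi)$ and $\mathcal S(\xi)$ then lie between $\frac12\mathcal N(\xi-\xi')$ and $\mathcal N(\xi-\xi')$. It follows from (6) and completeness that $0<\mathcal S(1)<\infty$, and that $\mathcal S$ is countably subadditive.

For $t\ge1$, let the *thinning* $\xi_{(t)}$ be $\xi$ times an independent Bernoulli$(1/t)$ variable. Conditioning and monotonicity give
$$t^{-1}\mathcal S(\xi)\le\mathcal S(\xi_{(t)})\le\mathcal S(\xi). \tag{7}$$
Let $\Omega(t)$ be the least constant such that
$$\Omega(t)^{-1}\le\frac{\sqrt t\ \mathcal S(\xi_{(t)})}{\mathcal S(\xi)}\le\Omega(t)\qquad\text{whenever }0<\mathcal S(\xi)<\infty. \tag{8}$$
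Then $1\le\Omega(t)\le\sqrt t$ and $\Omega(st)\le\Omega(s)\Omega(t)$. We may therefore define the *index*
$$\theta(\mathcal N)=\lim_{t\to\infty}\frac{2\log\Omega(t)}{\log t}=\inf_{t>1}\frac{2\log\Omega(t)}{\log t}\ \in[0,1].$$
It is twice the larger of the distances of the two Boyd indices from $1/2$. For $L^p$ it equals $\theta_p$. It equals $1$ for total variation, and for the Orlicz norms $L\log L$ and $\exp L$.

**Theorem 3.1** *Let $\mathcal N$ be a complete $\pi$-contracting norm, and let $-b\le a<b<1$. Then every chain $P$ of type $[a,b]$ satisfies*
$$r_{\mathcal N}(P)\ \le\ r_{\mathcal N}(R)\ =\ \Lambda\big(\theta(\mathcal N)\big).$$

**Remark 3.1** *The maximum is also attained on the original non-atomic space. Partition that space into cells indexed by $\mathbb Z$, with the stationary masses of $R$. With probability $c$ do not move. Otherwise choose a cell using $(R-c)/(1-c)$, and sample from $\pi$ within it. This kernel acts as $R$ on functions constant on cells, and as the scalar $c\in[a,b]$ on their orthogonal complement.*

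We need two lemmas. The first is a form of Boyd's (1969) interpolation theorem, and we include its short proof. Let $f^*$ denote the decreasing rearrangement of $|f|$ on $(0,1)$, extended by zero.

**Lemma 3.1** *Let $1<p<2$ satisfy $\theta_p>\theta(\mathcal N)$, and let $q$ be its conjugate exponent. If a bounded operator $T$ on $L^1$ has norm at most $M$ on both $L^p$ and $L^q$, then $\mathcal S(Tf)\le CM\mathcal S(f)$, where $C$ depends only on $\mathcal N$ and $p$.*

**Proof:**
Fix $s\in(0,1)$, and let $f_1=f\mathbf 1_{\{|f|>f^*(s)\}}$ and $f_2=f-f_1$. By Hölder's inequality,
$$(Tf)^*(s)\le\frac1s\int_0^s(Tf)^*\le M\big(s^{-1/p}\|f_1\|_p+s^{-1/q}\|f_2\|_q\big).$$
We have $f_1^*\le f^*\mathbf 1_{(0,s)}$ and $f_2^*\le\min(f^*,f^*(s))$. Splitting these into dyadic intervals gives
$$(Tf)^*(s)\le M\sum_{j\ge1}2^{-j/p}f^*(2^{-j}s)+2M\sum_{j\ge0}2^{j/q}f^*(2^js).$$
Regard both sides as random variables on $(0,1)$. The function $f^*(2^j\,\cdot)$ has the law of $|f|_{(2^j)}$, so its $\mathcal S$-norm is at most $2^{-j/2}\Omega(2^j)\mathcal S(f)$. Thinning $f^*(2^{-j}\,\cdot)$ by $2^j$ gives the law of $f^*\mathbf 1_{(0,2^{-j})}$, so its $\mathcal S$-norm is at most $2^{j/2}\Omega(2^j)\mathcal S(f)$. We may thus take $C=3\sum_{j\ge0}2^{-j\theta_p/2}\Omega(2^j)<\infty$. $\square$

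**Lemma 3.2** *Let $t>1$ and $0<\kappa\le t-1$. Regard a sequence $(g(x))_{x\ge1}$ as a random variable equal to $g(x)$ with probability $\kappa t^{-x}$, and to $0$ otherwise. Define $U$ and $W$ by (3). Then there is $c_0>0$ such that, for each $k\ge0$, some $g\ge0$ with $0<\mathcal S(g)<\infty$ satisfies*
$$\max\big(\mathcal S(U^kg),\,\mathcal S(W^kg)\big)\ \ge\ c_0\,t^{\theta(\mathcal N)k/2}\,\mathcal S(g).$$

**Proof:**
Put $v=t^k$ and $\sigma=\kappa/(t-1)$. Choose $\xi\ge0$ for which the ratio in (8), at $v$, is at least $\Omega(v)/2$ or at most $2/\Omega(v)$. Set $g(x)=\xi^*(t^{-x})$. Realize $g$ as the function $G$ which equals $g(x)$ on $(\sigma t^{-x},\sigma t^{1-x}]$ and vanishes beyond $\sigma$. Then
$$\xi^*(s/\sigma)\le G(s),\qquad G(ts)\le\xi^*(s).$$
Thus $\xi_{(1/\sigma)}$ is stochastically smaller than $g$, and $g_{(t)}$ is stochastically smaller than $\xi$. Thinning preserves these relations, so (7) gives
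$$\sigma\,\mathcal S(\xi_{(u)})\le\mathcal S(g_{(u)})\le t\,\mathcal S(\xi_{(u)}),\qquad u\ge1 .$$

Now $U^kg$ has the law of $\sqrt v\,g_{(v)}$. With $c_0=\sigma/(2t)$, it follows that either $\mathcal S(U^kg)\ge c_0\Omega(v)\mathcal S(g)$ or $\mathcal S(g)\ge c_0\Omega(v)\mathcal S(U^kg)$. In the second case replace $g$ by $U^kg$, and use $W^kU^kg=g$. Since $\Omega(v)\ge v^{\theta(\mathcal N)/2}$, the result follows. $\square$

**Proof of Theorem 3.1:**
Write $\theta=\theta(\mathcal N)$. If $\theta=1$, then $r_{\mathcal N}(P)\le1=\Lambda(\theta)$. Otherwise, apply Lemma 3.1 to $P^n-\Pi$, using Theorem 2.1(i) and (6). This gives $r_{\mathcal N}(P)\le\Lambda(\theta_p)$ whenever $\theta<\theta_p<1$. Letting $\theta_p\downarrow\theta$ gives $r_{\mathcal N}(P)\le\Lambda(\theta)$.

Odd functions on $\mathbb Z$ have symmetric laws, so $\mathcal N=\mathcal S$ on them. Hence (4), Lemma 3.2 and the monotonicity of $\mathcal S$ give
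$$\|R^n\|_{\mathcal N}\ge \frac{c_0\,\Lambda(\theta)^n}{2(n+1)^2}.\qquad\square$$

## 4 Gibbs and hybrid samplers

Now let $\pi$ be any probability measure on a product $\mathcal X_1\times\dots\times\mathcal X_k$ of standard Borel spaces. Let $P_i$ resample coordinate $i$ from its conditional distribution. The deterministic-scan Gibbs sampler (DUGS) is $P_1\cdots P_k$, and the random-scan Gibbs sampler (RSGS) is $\frac1k\sum_iP_i$.

Roberts and Rosenthal (1997, Proposition 3.2) show that if DUGS is $\mathcal N$-geometrically ergodic, then so is RSGS. Their Theorem 3.1 adds that so is $\frac1k\sum_iQ_i$, for $\pi$-preserving kernels $Q_i$ with $\|Q_i^n-P_i\|_{\mathcal N}\to0$. The following examples limit what can be said about deterministic scans. In both, points of zero mass are discarded.

**Proposition 4.1** *There are two targets on countable product spaces with the following properties, for every complete $\pi$-contracting norm $\mathcal N$.*

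*(a) For the first, $k=3$ and RSGS is $\mathcal N$-geometrically ergodic. If $\theta(\mathcal N)=1$, then DUGS is not.*

*(b) For the second, $k=2$ and DUGS is $\mathcal N$-geometrically ergodic. There are reversible kernels $Q_i$, with $Q_i$ changing only coordinate $i$, such that $\|Q_i^n-P_i\|_{\mathcal N}\to0$. If $\theta(\mathcal N)=1$, then $Q_1Q_2$ is not $\mathcal N$-geometrically ergodic.*

**Proof:**
Note first that if $\pi P=\pi$ and $P^m\ge\epsilon\Pi$ as kernels, then $P^m=\epsilon\Pi+(1-\epsilon)K$ for a $\pi$-preserving kernel $K$. Hence $\|P^m\|_{\mathcal N}\le1-\epsilon$.

Each target consists of the origin $o$, with $\pi(o)\ge1/2$, and a number of *arms*. Each arm has its own copy of the labels $1,2,\dots$, and assigns each label to a coordinate. A set of labels from one arm, assigned to distinct coordinates, denotes the point which has those entries and has $0$ in the other coordinates. A *line* is a maximal set of points which differ only in a given coordinate. The lines through $o$ are the *axes*, and every other line lies within one arm.

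Arms come in identical pairs, one positive and one negative. Let $\mathcal C$ be the cone of integrable functions which are odd under exchanging the members of every pair, and are non-negative on the positive arms. On $\mathcal C$ we have $\mathcal N=\mathcal S$. Each $P_i$ preserves $\mathcal C$, because odd functions average to zero on the axes. The pointwise inequalities for $f\in\mathcal C$ below refer to positive arms.

*(a).* For each integer $t\ge2$ take two pairs of arms. In the *right-handed* pair, the labels $1,2,3,4,\dots$ go to coordinates $1,2,3,1,\dots$. In the *left-handed* pair they go to $3,2,1,3,\dots$. Each arm consists of the points
$$z_x=\{x,x+1,x+2\},\qquad y_x=\{x,x+2\},\qquad e_x=\{x\},\qquad x\ge1.$$
Each of $z_x,y_x,e_x$ has mass $\kappa_tt^{-x}$, where the $\kappa_t>0$ are small enough to leave mass at least $1/2$ for $o$.

The pairs $\{z_x,y_x\}$ and $\{y_x,e_x\}$ are lines, and $e_x$ is on an axis. So the RSGS kernel $P$ makes each of the moves $z_x\to y_x\to e_x\to o\to o$ with probability at least $1/6$. Thus $P^3(v,o)\ge6^{-3}$ for all $v$. Reversibility gives $P^3(o,v)\ge6^{-3}\pi(v)$, and hence $P^6\ge6^{-6}\Pi$.

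The pair $\{z_x,z_{x+1}\}$ is also a line, in the direction $i$ assigned to the label $x$. On it,
$$P_if(z_x)=P_if(z_{x+1})=\frac{tf(z_x)+f(z_{x+1})}{t+1}.$$
DUGS acts on densities by $T=P_3P_2P_1$. Put $\beta=(t/(t+1))^3$. For $f\in\mathcal C$ and $x\equiv1\pmod 3$, we obtain
$$Tf(z_{x+3})\ge\beta f(z_x)\quad\text{(right-handed)},\qquad Tf(z_x)\ge\beta t^{-3}f(z_{x+3})\quad\text{(left-handed)}.$$
The masses of $z_1,z_4,z_7,\dots$ decrease with ratio $t^3$. Define $U$ and $W$ by (3) with that ratio. Along these points, $T$ dominates $\beta t^{-3/2}U$ in the right-handed arm and $\beta t^{-3/2}W$ in the left-handed arm.

Suppose $\theta(\mathcal N)=1$. Given $n$, place the sequence supplied by Lemma 3.2 on the appropriate positive arm, and its negative on the partner arm. This gives $\|T^n\|_{\mathcal N}\ge c_0\beta^n$, with $c_0$ independent of $n$. So the $\mathcal N$-rate of DUGS is at least $\beta$. Since $t$ is arbitrary, it equals $1$.

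*(b).* Take one pair of arms, with odd labels in coordinate $1$ and even labels in coordinate $2$. For $x\ge1$, give $z_x=\{x,x+1\}$ mass $\kappa2^{-x}$ and $e_x=\{x\}$ mass $\kappa2^{1-x}$, where $\kappa=1/12$. Then $\pi(o)=1/2$. For $x\ge2$, the points $z_x,z_{x-1},e_x$ form a line, with masses in the ratio $1:2:2$. The only other lines are $\{z_1,e_1\}$ and the axes.

Each $P_i$ sets coordinate $i$ to $0$ with probability at least $2/5$. So both $P_1P_2$ and its time reversal $P_2P_1$ move from any point to $o$ with probability at least $1/5$. Hence $(P_1P_2)^2\ge\Pi/25$.

On each three-point line in direction $i$, with the points in the order above, let $Q_i$ have matrix
$$\begin{pmatrix}0&1&0\\ 1/2&0&1/2\\ 0&1/2&1/2\end{pmatrix}.$$
On the other lines let $Q_i=P_i$. The matrix is reversible, irreducible and aperiodic. Therefore $Q_i^m=\epsilon P_i+(1-\epsilon)K_i$ for some $m$, some $\epsilon\in(0,1)$, and a $\pi$-preserving kernel $K_i$ with $K_iP_i=P_iK_i=P_i$. It follows that
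$$\|Q_i^n-P_i\|_{\mathcal N}\le2(1-\epsilon)^{\lfloor n/m\rfloor}.$$

The hybrid acts on densities by $T=Q_2Q_1$, which preserves $\mathcal C$. For $f\in\mathcal C$,
$$Tf(z_{x+2})=f(z_x)\quad(x\text{ odd}),\qquad Tf(z_x)\ge\tfrac14f(z_{x+2})\quad(x\text{ even}).$$
With $t=4$ in (3), $T$ thus dominates $\frac12U$ along the odd $x$, and $\frac12W$ along the even $x$. By (7), moving a sequence from one of these sets of points to the other changes its norm by a factor of at most $2$. If $\theta(\mathcal N)=1$, Lemma 3.2 now shows that $\|T^n\|_{\mathcal N}$ is bounded away from $0$. $\square$

These examples account for every norm in which inheritance fails.

**Theorem 4.1** *For a complete $\pi$-contracting norm $\mathcal N$, extended to all probability spaces as in Section 3, the following are equivalent.*

*(i) $\theta(\mathcal N)<1$.*

*(ii) Every reversible chain with $\|P-\Pi\|_2<1$ is $\mathcal N$-geometrically ergodic.*

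*(iii) For every target, if RSGS is $\mathcal N$-geometrically ergodic, then so is DUGS.*

*(iv) For every target, if DUGS is $\mathcal N$-geometrically ergodic, and the $Q_i$ are reversible kernels with $\|Q_i^n-P_i\|_{\mathcal N}\to0$, then $Q_1\cdots Q_k$ is $\mathcal N$-geometrically ergodic.*

**Remark 4.1** *The Hilbert space step in the proof below is known (Chlebicka et al., 2023; Kwon et al., 2026). We give a short qualitative version.*

**Proof:**
$(i)\Longleftrightarrow(ii)$: This follows from Theorem 3.1, since $\Lambda(\theta)<1$ exactly when $\theta<1$.

$(iii)\Longrightarrow(i)$, and $(iv)\Longrightarrow(i)$: These follow from Proposition 4.1.

$(i)\Longrightarrow(iii)$, and $(i)\Longrightarrow(iv)$: In (iii) put $Q_i=P_i$. In both cases RSGS is $\mathcal N$-geometrically ergodic.

Let $T$ be a real linear combination of reversible kernels. Let $f$ be bounded and centred, with $\|f\|_2=1$. The spectral theorem, Jensen's inequality and (6) give
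$$\|Tf\|_2^{2n}\le\langle T^{2n}f,f\rangle\le\|f\|_\infty\|T^{2n}f\|_1\le C_f\|T^{2n}\|_{\mathcal N}.$$
So the $L^2$ norm of $T$ on centred functions is at most $r_{\mathcal N}(T)$. Applied to RSGS, this yields $\gamma>0$ with
$$\sum_i\|f-P_if\|_2^2\ge\gamma\|f\|_2^2,\qquad f\text{ centred}. \tag{9}$$

The convergence $Q_i^n\to P_i$ implies $Q_iP_i=P_iQ_i=P_i$, and hence $(Q_i-P_i)^n=Q_i^n-P_i$. Taking $T=Q_i-P_i$ therefore gives $\eta=\max_i\|Q_i-P_i\|_2<1$. The decomposition $Q_if=P_if+(Q_i-P_i)(f-P_if)$ is orthogonal, so
$$\|f\|_2^2-\|Q_if\|_2^2\ge(1-\eta^2)\|f-P_if\|_2^2,\qquad \|f-Q_if\|_2\le2\|f-P_if\|_2 .$$

The hybrid acts on densities by $H=Q_k\cdots Q_1$. Suppose $\|Hf_m\|_2\to1$ for centred unit vectors $f_m$. The last two inequalities show, successively for $i=1,\dots,k$, that $f_m-P_if_m\to0$ and $f_m-Q_if_m\to0$. This contradicts (9). Hence $\rho=\|H-\Pi\|_2<1$.

Since $H^n-\Pi$ has norm at most $2$ on $L^1$ and on $L^\infty$, the Riesz–Thorin theorem gives
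$$\|H^n-\Pi\|_p\le2\rho^{(1-\theta_p)n},\qquad 1<p<\infty .$$
By (i) we may choose $p\in(1,2)$ with $\theta_p>\theta(\mathcal N)$. Lemma 3.1 and (6) then give $\|H^n\|_{\mathcal N}\to0$. $\square$

## 5 Appendix: An inequality for the hyperbolic cosine

We prove here the inequality used in Lemma 2.1.

**Lemma 5.1** *Let $0<\theta<1$ and $\alpha>0$, and let $\omega$ be the smallest positive number with $\cos\omega\alpha=-1$. There are $A,B,D>0$, with $A\le\cosh\alpha$, such that*
$$\cosh\theta u\le A+B\cosh u-D\cos\omega u,\qquad u\in\mathbb R,$$
*with equality at $u=0$ and $u=\alpha$.*

**Proof:**
Let $B=\theta\sinh(\theta\alpha)/\sinh\alpha$, which lies in $(0,\theta^2)$. Let $E(u)=B\cosh u-\cosh\theta u$. Then $E'(\alpha)=0$, and
$$E'(u)=u\sum_{j\ge0}e_ju^{2j},\qquad e_j=\frac{B-\theta^{2j+2}}{(2j+1)!}.$$
The $e_j$ change sign once, from negative to positive, and $\sum_je_j\alpha^{2j}=0$. So the tails $\sum_{j>i}e_j\alpha^{2j}$ are positive for all $i\ge0$. Dividing by $u^2-\alpha^2$ gives
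$$E'(u)=u(u^2-\alpha^2)G(u),\qquad G(u)=\sum_{i\ge0}u^{2i}\sum_{j>i}e_j\alpha^{2(j-i-1)},$$
where $G$ is positive and strictly increasing on $[0,\infty)$. Thus $E$ decreases on $[0,\alpha]$ and increases afterwards, and
$$-\cosh\alpha<E(\alpha)<E(0)<0 .$$

Set
$$A=-\frac{E(0)+E(\alpha)}2,\qquad D=\frac{E(0)-E(\alpha)}2,\qquad \Delta(u)=E(u)+A-D\cos\omega u .$$
Then $0<A<\cosh\alpha$, $D>0$, and $\Delta(0)=\Delta(\alpha)=0$. Since $\Delta$ is even, it remains to show that $\Delta\ge0$ on $[0,\infty)$.

Euler's product for the sine gives
$$\sin\omega u=\omega u\Big(1-\frac{u^2}{\alpha^2}\Big)J(u),\qquad J(u)=\prod_{j\ge2}\Big(1-\frac{u^2}{j^2\alpha^2}\Big),$$
and $J$ decreases on $[0,2\alpha]$. Therefore
$$\Delta'(u)=u(u^2-\alpha^2)\big[G(u)-D\omega^2\alpha^{-2}J(u)\big],$$
where the bracket is strictly increasing on $[0,2\alpha]$. By Rolle's theorem the bracket vanishes at some $u_0\in(0,\alpha)$. So $\Delta$ increases on $[0,u_0]$, decreases on $[u_0,\alpha]$, and increases on $[\alpha,2\alpha]$. Hence $\Delta\ge0$ on $[0,2\alpha]$.

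For $u\ge2\alpha$, we have $\Delta(u)\ge E(2\alpha)+A-D=\Delta(2\alpha)\ge0$. $\square$
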